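# Adaptive Frequency Control with Predictions: Global Guarantees and Their Limits under Line Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Load forecasts can help a grid hold its frequency while the net load keeps changing. Cui, Shi, Shi and Zhang built forecast features into a decentralized adaptive controller and proved that it restores the frequency. Their theorem is local, gives no rate, and assumes lossless lines and an exact load model.

We analyze the same controller on the nonlinear swing equations, with fixed voltages and unconstrained actuators. In a lossless network with bounded features, one of them constant, it restores the frequency from every initial state. Our other results assume a Lipschitz base controller. If the features are Lipschitz and vary persistently, as sums of sinusoids do, the whole state converges. From almost every initial state the convergence is exponential, and any bounded prediction error causes at most a proportional asymptotic frequency deviation. These guarantees extend to lossy networks under an explicit gain condition. Some condition is necessary: with a single lossy line, suitably chosen small features make the frequency unbounded. For uniform linear damping and a class of two-feature forecasts, the damping needed in the worst case is, up to constant factors, the conductance times the time scale of the features. Finally, a modified adaptation law restores the frequency globally in every lossy network, for all bounded features and square-integrable errors.

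## I. Introduction

Frequency control keeps generation and demand in balance, and inverter-based resources allow it to use fast nonlinear feedback. For a lossless network with constant net load, the theory is well developed. Monotone controllers, including monotone neural networks, are locally exponentially stabilizing [2]. Decentralized integral control drives every trajectory to the set of equilibria [3], [4, Thm. 2]. Its leaky version is input-to-state stable under restrictions on the initial state and the disturbance [4, Thm. 8].

Less is known when the net load varies. Internal-model controllers handle loads generated by a known exosystem [5], or sums of unknown sinusoids in a linearized lossless network [6]. Cui, Shi, Shi and Zhang [1] allow an unknown linear combination of general forecast features. Their Theorem 1 proves frequency restoration in a lossless network. It assumes that angle differences stay below $\pi/2$ and that the initial state, including the estimate of the unknown coefficients, is near an equilibrium. They leave noise and prediction errors as an open problem. A later paper [7] treats prediction errors for voltage control, with a linear model and a leaky adaptation law.

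Standard tools do not settle these questions. The classical results on persistent excitation [8] concern linear error systems, whereas the swing equations can have many equilibria, some unstable or degenerate. The robustness theory for multistable systems in [9] is qualitative and time-invariant. Lossy networks have no general energy function [10].

This paper strengthens [1, Thm. 1] as follows. All results but the first assume a Lipschitz base controller.

1. **Global restoration (Theorem 1).** For lossless networks and bounded features, we remove the angle assumption, the restriction on the initial state and the feasibility of the setpoint. Square-integrable errors are allowed. This step is a short extension of the argument in [3], [4].
2. **Rates, errors and losses (Theorem 2).** For Lipschitz, persistently varying features, we prove that the whole state converges, and we bound the effect of bounded prediction errors of any size. The rate is exponential and the bound is linear from almost every initial state. Lossy networks are covered under a gain condition or a smallness condition.
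3. **A law for all lossy networks (Theorem 3).** With one more state and one more feature per bus, restoration is global for bounded features and square-integrable errors. Each bus needs only a lower bound on its own damping-to-inertia ratio.
4. **Converse results (Theorem 4 and Corollary 1).** With two features per bus and any diagonal gains, the original law restores the frequency for all bounded features only if the network is lossless. For uniform linear damping, the damping that Theorem 2 requires has the optimal order.

Theorems 2 and 4 are the main contributions.

## II. Model and Problem Formulation

### A. Notations

A symbol without its bus index stacks the values at all buses. The matrices $M$ and $K$ are diagonal, and the subscripts $\min$ and $\max$ range over buses. We write $\|\cdot\|$ for the Euclidean or spectral norm, $e_i$ for a coordinate vector, and $\theta_{ij}:=\theta_i-\theta_j$. The letter $C$ denotes a positive constant that may change between occurrences. Solutions are absolutely continuous, and their derivatives are understood almost everywhere.

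### B. Model

The network is a connected graph with $n\ge2$ buses and line set $\mathcal E$. Each line has susceptance $B_{ij}=B_{ji}>0$ and conductance $G_{ij}=G_{ji}\ge0$. Both are zero off $\mathcal E$. With unit voltages, the angles $\theta\in\mathbb R^n$ and frequency deviations $\omega\in\mathbb R^n$ obey

$$
\dot\theta_i=\omega_i,\qquad M_i\dot\omega_i=p_i(t)-D_i\omega_i-u_i-P_i(\theta),\tag{1}
$$

where $M_i,D_i>0$, $p_i$ is the net injection, $u_i$ is the control, and

$$
P_i(\theta)=\sum_j\big[B_{ij}\sin\theta_{ij}+G_{ij}(1-\cos\theta_{ij})\big].
$$

The model of [1] is the lossless case $G=0$. We split $P=\nabla S+R$, where

$$
S(\theta):=\sum_{\{i,j\}\in\mathcal E}B_{ij}(1-\cos\theta_{ij}),\qquad R_i(\theta):=\sum_jG_{ij}(1-\cos\theta_{ij}).
$$

Let $\Lambda_B:=2\max_i\sum_jB_{ij}$, $\Lambda_G:=2\max_i\sum_jG_{ij}$ and $\Lambda:=\Lambda_B+\Lambda_G$. Bounding the absolute row and column sums of the Jacobians shows that $\nabla S$ is $\Lambda_B$-Lipschitz and $R$ is $\Lambda_G$-Lipschitz. Also, $\|R\|\le\sqrt n\,\Lambda_G$.

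### C. Frequency control objectives

*Frequency restoration* means that $\omega(t)\to0$. When prediction errors persist, we ask instead that the state stay bounded and that $\limsup_t\|\omega(t)\|$ be controlled by the size of the errors. As in [1], the control is unconstrained and the local frequency is measured exactly. We do not require the limiting power flow to be economically optimal or to have small angle differences.

## III. Predictions and the Adaptive Controller

### A. Modeling injections with prediction errors

The net injection is

$$
p_i(t)=p_i^*+\phi_i(t)^\top a_i+d_i(t).\tag{2}
$$

The setpoint $p^*$ is arbitrary, the coefficients $a_i\in\mathbb R^{l_i}$ are unknown, and $d_i$ is a measurable prediction error. **Throughout, the features $\phi_i$ are measurable and bounded, and their first entry is $1$.** The constant feature is part of the model in [1]. Boundedness is implicit there, because the invariance theorem used in its proof [11, Thm. 8.4] needs a Lipschitz bound that is uniform in time. Remark 2 shows that it cannot be dropped.

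The controller of [1] is

$$
u_i=\hat u_i(\omega_i)+\phi_i^\top\hat a_i,\qquad \dot{\hat a}_i=\omega_iA_i\phi_i,\qquad A_i=A_i^\top\succ0.\tag{3}
$$

The base controller $\hat u_i$ is continuous and nondecreasing, with $\hat u_i(0)=0$. Put $g_i(v):=D_iv+\hat u_i(v)$. Let $\underline D\ge D_{\min}$ be the largest number such that $v\,g_i(v)\ge\underline Dv^2$ for all $i$ and $v$.

**Assumption 1.** Every $g_i$ is $\ell$-Lipschitz.

Linear droop and monotone ReLU networks satisfy this assumption.

### B. Intuition on the closed loop

The constant feature acts as a spring that ties each angle to a fixed position, as observed for integral control in [3], [4]. The remaining features act as an energy store at each bus. We separate these two parts in a way that allows redundant features and nondiagonal gains.

Write the affine hull of $\{A_i^{1/2}\phi_i(t):t\ge0\}$ as $m_i+\operatorname{range}E_i$. Here $E_i$ has orthonormal columns (possibly none) and $E_i^\top m_i=0$. The hull lies in the hyperplane $\{v:e_1^\top A_i^{-1/2}v=1\}$, so $m_i\ne0$. Define

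$$
\begin{aligned}
K_i&:=\|m_i\|^2,&\chi_i&:=E_i^\top A_i^{1/2}\phi_i,\\
y_i&:=A_i^{-1/2}(\hat a_i-a_i-p_i^*e_1),&b_i&:=E_i^\top y_i.
\end{aligned}
$$

**Lemma 1 (Normal form).** *Along (1)–(3), the quantity $c_i:=K_i\theta_i-m_i^\top y_i$ is constant. So is the component of $y_i$ orthogonal to $m_i$ and $\operatorname{range}E_i$. With $F(\theta):=K\theta-c+P(\theta)$, the closed loop is equivalent to*

$$
\dot\theta_i=\omega_i,\qquad M_i\dot\omega_i=d_i-g_i(\omega_i)-F_i(\theta)-\chi_i^\top b_i,\qquad \dot b_i=\omega_i\chi_i.\tag{4}
$$

*Proof.* Since $A_i^{1/2}\phi_i=m_i+E_i\chi_i$, we have

$$
\dot y_i=\omega_i(m_i+E_i\chi_i),\qquad p_i-u_i=d_i-\hat u_i(\omega_i)-(m_i+E_i\chi_i)^\top y_i.
$$

Project the first identity on $m_i$, on $\operatorname{range}E_i$ and on their orthogonal complement. Then substitute the second identity into (1). ∎

We will use the potential

$$
U_0(\theta):=S(\theta)+\sum_i\frac{(K_i\theta_i-c_i)^2}{2K_i},\qquad \nabla U_0=F-R.
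$$

It is analytic, nonnegative and radially unbounded, but in general not convex.

Call an initial state *nondegenerate* if every critical point of $U_0$ has an invertible Hessian. Equivalently, $c$ is a regular value of $\theta\mapsto K\theta+\nabla S(\theta)$. The vector $c$ is a surjective affine function of the initial state. By Sard's theorem, almost every initial state is therefore nondegenerate.

Rates and error bounds need a condition on the features.

**Assumption 2 (Persistent variation).** There are $\beta\ge1$, $\mu>0$ and $T\ge1$ such that each $\xi_i:=(1,\chi_i)$ is $\beta$-Lipschitz, satisfies $\|\xi_i\|\le\beta$, and

$$
\frac1T\int_t^{t+T}\xi_i\xi_i^\top\,d\tau\succeq\mu I\qquad\text{for all }t\ge0.
$$

**Remark 1.** This is persistent excitation restricted to the directions that the features occupy; see [12] for related decompositions. It holds for all Lipschitz almost periodic features, however redundant, including the sinusoids used in the experiments of [1]. Indeed, the window averages then converge uniformly in $t$ to a matrix $\Sigma_i$ as $T\to\infty$. If $v^\top\Sigma_iv=0$, the nonnegative almost periodic function $(v^\top\xi_i)^2$ has zero mean and so vanishes identically. The values of $\chi_i$ affinely span their space, which forces $v=0$.

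## IV. Global Guarantees for Adaptive Controllers

### A. Frequency restoration

For a $C^1$ potential $U$, consider the energy function

$$
V:=\tfrac12\omega^\top M\omega+U(\theta)+\tfrac12\|b\|^2.
$$

The terms containing $\chi$ cancel along (4), leaving

$$
\dot V=-\omega^\top g(\omega)+\omega^\top(\nabla U-F)+\omega^\top d.\tag{5}
$$

The first theorem uses neither Assumption 1 nor Assumption 2.

**Theorem 1.** *Let $G=0$ and $d\in L^2[0,\infty)$. From every initial state, every solution of (1)–(3) extends to $[0,\infty)$, is bounded, and satisfies $\omega(t)\to0$. With $U=U_0$,*

$$
\omega(t)^\top M\omega(t)+\underline D\int_0^t\|\omega\|^2\le2V(0)+\frac1{\underline D}\int_0^t\|d\|^2.
$$

*Proof.* Here $\nabla U_0=F$, so (5) gives $\dot V\le-\underline D\|\omega\|^2/2+\|d\|^2/(2\underline D)$. Integration proves the inequality and bounds $V$. Thus $\theta,\omega,b$ are bounded, and Lemma 1 bounds $\hat a$. Hence the solution is global.

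By (4), $\dot\omega$ is the sum of a bounded function and an $L^2$ function, so $\omega$ is uniformly continuous. Since $\omega\in L^2$, Barbalat's lemma gives $\omega\to0$. ∎

### B. Convergence rate, prediction errors and losses

Under Assumptions 1 and 2, set

$$
L:=K_{\max}+\Lambda+\beta,\qquad Q:=\frac\beta\mu\big(7M_{\max}+3\ell+9\beta LT\big).
$$

**Theorem 2.** *Consider (1)–(3) under Assumptions 1 and 2. Suppose that at least one of the following holds.*

- *(i) $G=0$.*
- *(ii) $\Lambda_GQ<\underline D\,(K_{\min}-\Lambda)$.*
- *(iii) The initial state is nondegenerate and $\Lambda_G\le\kappa_0/T$. The constant $\kappa_0>0$, constructed in Lemma 3, depends only on $B,M,\underline D,K,c,\ell,\beta,\mu$.*

*Then there are $C>0$ and $\sigma\in(1/2,1]$, independent of $d$ and depending on the initial state only through $c$, with the following properties.*

*(a) For every bounded $d$, the solution is bounded and*

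$$
\limsup_{t\to\infty}\|\omega(t)\|\le C(\bar d^{\,\sigma}+\bar d),\qquad \bar d:=\limsup_{t\to\infty}\|d(t)\|.
$$

*(b) If $d=0$, then $\int_0^\infty\|\omega\|<\infty$, and $\theta(t)$ and $\hat a(t)$ converge.*

*(c) In cases (ii) and (iii), $\sigma=1$, and for $d=0$ the state $(\theta,\omega,\hat a)$ converges exponentially. In particular, this holds in a lossless network from almost every initial state.*

Cases (i) and (ii) allow every initial state. Cases (i) and (iii) allow all gains $A_i$.

Case (ii) can be met for losses of any size. For diagonal $A_i$, raising the first diagonal entry raises $K_i$ by the same amount and leaves $\chi_i$ unchanged. With all $K_i$ equal and sufficiently large, (ii) holds as soon as

$$
\underline D>9\beta^2\Lambda_GT/\mu.\tag{6}
$$

The proof uses the following classical inequality. Its use in part (b) follows the standard argument for damped gradient systems [14].

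**Proposition 1 (Łojasiewicz inequality [13]).** *Let $U$ be real analytic near a critical point $x_0$. There are $\sigma\in(1/2,1]$ and $C>0$ such that $|U(x)-U(x_0)|\le C\|\nabla U(x)\|^{2\sigma}$ in a neighborhood of $x_0$.*

The first step adapts the excitation argument of [8] to a nonlinear network. It treats the power mismatch $F_i(\theta)$ as the coefficient error of the constant feature, which makes the estimate valid at every state. Let $z$ stack the vectors $(F_i(\theta),b_i)$.

**Lemma 2 (The frequency controls the mismatch).** *Let Assumptions 1 and 2 hold. Let $\mathcal I$ be a closed interval of length $3T$ on which $\|d\|\le\varepsilon$, and put $w:=\big(\frac1{3T}\int_{\mathcal I}\|\omega\|^2\big)^{1/2}$. Then*

$$
\max_{\mathcal I}\|z\|\le Qw+\frac{3\beta}\mu\varepsilon,\qquad \max_{\mathcal I}\|\omega\|\le C(w+\varepsilon),
$$

*where $C$ does not depend on the solution or on $\mathcal I$.*

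*Proof.* Let $X(t)$ be block diagonal with the columns $\xi_i(t)$ as blocks. By (4),

$$
M\dot\omega=d-g(\omega)-X^\top z,\qquad \|\dot z\|\le L\|\omega\|.
$$

Fix $t_0\in\mathcal I$. Since $\int_{\mathcal I}\|\omega\|\le3Tw$, we have $\|z(t)-z(t_0)\|\le3TLw$ on $\mathcal I$. The function $r(t):=X(t)^\top z(t_0)$ satisfies $\|r\|,\|\dot r\|\le\beta\|z(t_0)\|$ and

$$
r=d-g(\omega)-M\dot\omega-X^\top\big(z-z(t_0)\big).
$$

Choose $t_1$ in the first third of $\mathcal I$ and $t_2$ in the last third, with $\|\omega(t_1)\|,\|\omega(t_2)\|\le\sqrt3\,w$. Multiply the last identity by $r^\top$ and integrate over $[t_1,t_2]$, treating the term $r^\top M\dot\omega$ by parts. Since $t_2-t_1\ge T$, Assumption 2 gives

$$
\begin{aligned}
\mu T\|z(t_0)\|^2&\le\int_{t_1}^{t_2}\|r\|^2\\
&\le\beta\|z(t_0)\|\Big[3T\varepsilon+3T\ell w+(2\sqrt3+3T)M_{\max}w+9T^2\beta Lw\Big].
\end{aligned}
$$

The first bound follows from $2\sqrt3+3T\le7T$.

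For the second bound, $\|\omega\|\le w$ at some point of $\mathcal I$, and

$$
\int_{\mathcal I}\|\dot\omega\|\le\frac{3T}{M_{\min}}\Big(\varepsilon+\ell w+\beta\max_{\mathcal I}\|z\|\Big).\qquad∎
$$

With losses, $F$ is not a gradient. The next lemma approximates it by a gradient, with an error that is small relative to $F$ itself.

**Lemma 3 (Choice of the potential).** *In each case of Theorem 2, there are a $C^1$ function $U$ bounded below, a finite nonempty set $\mathcal C\subset\mathbb R$, and constants $\eta\in[0,\underline D/Q)$, $\sigma\in(1/2,1]$ and $C$ such that, on all of $\mathbb R^n$,*

$$
\|F-\nabla U\|\le\eta\|F\|,\qquad \operatorname{dist}(U,\mathcal C)\le C\big(\|F\|^{2\sigma}+\|F\|^2\big).\tag{7}
$$

*In cases (ii) and (iii), $\sigma=1$.*

*Proof. Case (i).* Take $U=U_0$ and $\eta=0$. The zero set of $F=\nabla U_0$ is nonempty, and it is compact because $F-K\theta$ is bounded. Cover it by finitely many open neighborhoods from Proposition 1. Let $\mathcal C$ consist of the values of $U_0$ at their centers, and let $\sigma$ be the least of their exponents. Then (7) holds on these neighborhoods.

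Outside them, $\|F\|\ge(1+\|\theta\|)/C$ and $\operatorname{dist}(U_0,\mathcal C)\le C(1+\|\theta\|)^2$. So (7) holds there too.

*Case (ii).* The condition implies $K_{\min}>\Lambda$. Thus $\theta\mapsto K^{-1}(c-P(\theta))$ is a contraction, $F$ has a unique zero $\hat\theta$, and

$$
\|F(\theta)\|\ge(K_{\min}-\Lambda)\|\theta-\hat\theta\|.
$$

Take $U:=U_0+R(\hat\theta)^\top\theta$. Then $F-\nabla U=R(\theta)-R(\hat\theta)$. The first inequality in (7) holds with $\eta=\Lambda_G/(K_{\min}-\Lambda)<\underline D/Q$.

*Case (iii).* The critical points of $U_0$ are isolated and form a compact set, so there are finitely many. Denote them by $\theta^j$ and their Hessians by $H_j$. Choose $\nu>0$ with $\|H_j^{-1}\|\le1/(4\nu)$ for all $j$.

Choose closed balls $\mathcal B_j$ of a common radius $\rho$ about the $\theta^j$, so small that the doubled balls are disjoint and $\|\nabla^2U_0-H_j\|\le\nu$ on $\mathcal B_j$. Outside the balls $\mathcal B_j$, we have $\|\nabla U_0\|\ge2\nu'(1+\|\theta\|)$ for some $\nu'>0$. Suppose that

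$$
\sqrt n\,\Lambda_G\le\min\{1,\nu,2\nu\rho,\nu'\}.\tag{8}
$$

Then $\|\nabla F-H_j\|\le2\nu$ on $\mathcal B_j$. The map $\theta\mapsto\theta-H_j^{-1}F(\theta)$ is therefore $\frac12$-Lipschitz on $\mathcal B_j$, and it moves the center by at most $\rho/2$. It has a fixed point $\hat\theta^j\in\mathcal B_j$, which is a zero of $F$. Moreover,

$$
\|F\|\ge2\nu\|\theta-\hat\theta^j\|\ \text{ on }\mathcal B_j,\qquad \|F\|\ge\nu'(1+\|\theta\|)\ \text{ off }\textstyle\bigcup_j\mathcal B_j.\tag{9}
$$

Fix smooth cutoffs $\zeta_j$ that equal $1$ on $\mathcal B_j$ and vanish outside the doubled ball. Take

$$
U:=U_0+\sum_j\zeta_j(\theta)\,R(\hat\theta^j)^\top(\theta-\theta^j).
$$

On $\mathcal B_j$ we have $\|F-\nabla U\|=\|R(\theta)-R(\hat\theta^j)\|\le\Lambda_G\|\theta-\hat\theta^j\|$. Elsewhere, $\|F-\nabla U\|\le C\Lambda_G$. By (9), the first inequality in (7) holds with $\eta=C'\Lambda_G$, where $C'$ depends only on $B,K,c$.

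Since $\Lambda_G\le1\le T$, we have $Q\le Q_0T$ with $Q_0$ independent of $G$ and $T$. Choose $\kappa_0>0$ so that $\Lambda_G\le\kappa_0$ implies (8) and $C'Q_0\kappa_0<\underline D$. Then $\Lambda_G\le\kappa_0/T$ gives $\eta Q<\underline D$.

*The second inequality in cases (ii) and (iii).* In both cases, $F$ has a finite nonempty zero set $\mathcal Z$, and $\operatorname{dist}(\theta,\mathcal Z)\le C\|F(\theta)\|$. The gradient $\nabla U$ is globally Lipschitz and vanishes on $\mathcal Z$. Taylor's formula at the nearest point of $\mathcal Z$ gives $\operatorname{dist}(U,\mathcal C)\le C\|F\|^2$ with $\mathcal C:=U(\mathcal Z)$. ∎

*Proof of Theorem 2.* The vector field in (4) is globally Lipschitz in the state, so the solution exists for all time. Use the potential of Lemma 3 in $V$, and define

$$
\mathcal I_k:=[3kT,3(k+1)T],\qquad V_k:=V(3kT),\qquad N_k:=\max_{\mathcal I_k}\|(\omega,z)\|.
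$$

Suppose that $\|d\|\le\varepsilon$ on $\mathcal I_k$. Integrate (5), and apply (7) and Lemma 2, to obtain

$$
\frac{V_{k+1}-V_k}{3T}\le-(\underline D-\eta Q)w^2+\Big(1+\frac{3\eta\beta}\mu\Big)\varepsilon w.
$$

Lemma 2 also gives $N_k^2\le C(w^2+\varepsilon^2)$. Young's inequality and the second part of (7) now yield positive constants $C_1,C_2,C_3$ with

$$
V_{k+1}\le V_k-C_1N_k^2+C_2\varepsilon^2,\qquad \operatorname{dist}(V_k,\mathcal C)\le C_3(N_k^{2\sigma}+N_k^2).\tag{10}
$$

*Part (a).* Fix $\varepsilon>\bar d$, so that (10) holds for all large $k$. We show that the energy can rise only near $\mathcal C$.

If $V_{k+1}>V_k$, then $N_k^2\le C_2\varepsilon^2/C_1$ and $V_{k+1}-V_k\le C_2\varepsilon^2$. Hence the whole interval $[V_k,V_{k+1}]$ lies within distance $\delta:=C(\varepsilon^{2\sigma}+\varepsilon^2)$ of $\mathcal C$. In particular, $(V_k)$ is bounded above. It is bounded below because $U$ is.

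Every level strictly between $\liminf V_k$ and $\limsup V_k$ is crossed upward infinitely often, so it lies within $\delta$ of $\mathcal C$. Comparing lengths gives

$$
\limsup V_k-\liminf V_k\le2\delta|\mathcal C|.
$$

The first inequality in (10) then gives

$$
C_1\limsup N_k^2\le2\delta|\mathcal C|+C_2\varepsilon^2.
$$

Thus $\omega$, $b$ and $F(\theta)$ are bounded, and so are $\theta$ and $\hat a$. Letting $\varepsilon\downarrow\bar d$ proves (a).

*Part (b).* Take $\varepsilon=0$ in (10). Then $V_k$ decreases to a limit $V_\infty$, $N_k\to0$, and $V_\infty\in\mathcal C$. For large $k$, the gap $v_k:=V_k-V_\infty$ equals $\operatorname{dist}(V_k,\mathcal C)$. Hence

$$
v_k\le2C_3N_k^{2\sigma},\qquad v_k-v_{k+1}\ge C_1N_k^2.\tag{11}
$$

If some $v_k$ is zero, then $N_j=0$ for all $j\ge k$. Otherwise, put $\vartheta:=1/(2\sigma)<1$. Concavity and (11) give

$$
v_k^{1-\vartheta}-v_{k+1}^{1-\vartheta}\ge(1-\vartheta)v_k^{-\vartheta}(v_k-v_{k+1})\ge N_k/C.
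$$

In either case $\sum_kN_k<\infty$, so $\omega$ is integrable. By (1) and (3), so are $\dot\theta$ and $\dot{\hat a}$.

*Part (c).* When $\sigma=1$, (11) shows that $v_k$ decays geometrically. So does $N_k$, because $C_1N_k^2\le v_k$. Integrating $\dot\theta$ and $\dot{\hat a}$ gives exponential convergence of the whole state. ∎

### C. A modified adaptation law for lossy networks

Section V shows that (3) cannot tolerate losses for arbitrary features. We repair this by combining two ideas from adaptive control: the composite error of Slotine and Li [15], and the local adaptive gains that Gavel and Šiljak [16] use to dominate unknown interconnections. Each bus integrates its frequency and treats the result as an extra feature:

$$
\begin{gathered}
\dot q_i=\omega_i,\qquad s_i:=\omega_i+\alpha_iq_i,\qquad \bar\phi_i:=(\phi_i,q_i),\\
u_i=\hat u_i(\omega_i)+\bar\phi_i^\top\hat a_i,\qquad \dot{\hat a}_i=s_iA_i\bar\phi_i.
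\end{gathered}\tag{12}
$$

Now $\hat a_i\in\mathbb R^{l_i+1}$, and $A_i$ is any symmetric positive definite matrix of that size.

**Theorem 3.** *Let Assumption 1 hold, let $0<\alpha_i<D_i/M_i$, and let $d\in L^2[0,\infty)$. For every $G$ and every initial state, the solution of (1), (2), (12) is bounded, $\omega(t)\to0$, and $\theta(t)\to\theta^r:=\theta(0)-q(0)$.*

*Proof.* Note that $\theta=\theta^r+q$. The function $\tilde g_i(v):=g_i(v)-M_i\alpha_iv$ has difference quotients in $[D',\ell]$, where $D':=\min_i(D_i-M_i\alpha_i)>0$. Comparing its values at $\omega_i=s_i-\alpha_iq_i$ and at $-\alpha_iq_i$ gives

$$
s_i\tilde g_i(\omega_i)\ge D's_i^2-\ell\alpha_i|s_i||q_i|.
$$

For the analysis only, define $\Gamma:=\ell\alpha_{\max}+\Lambda$, $\bar k:=(1+\Gamma^2/D')/\alpha_{\min}$ and

$$
\tilde a_i:=\hat a_i-\big(a_i+(p_i^*-P_i(\theta^r))e_1,\ \bar k\big).
$$

Then $\dot q_i=s_i-\alpha_iq_i$, and

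$$
M_i\dot s_i=d_i-\tilde g_i(\omega_i)-\bar kq_i-\bar\phi_i^\top\tilde a_i-\big(P_i(\theta)-P_i(\theta^r)\big).
$$

The function $\bar V:=\frac12\sum_i\big(M_is_i^2+\bar kq_i^2+\tilde a_i^\top A_i^{-1}\tilde a_i\big)$ therefore satisfies

$$
\begin{aligned}
\dot{\bar V}&\le-D'\|s\|^2-\bar k\alpha_{\min}\|q\|^2+\Gamma\|s\|\|q\|+\|s\|\|d\|\\
&\le-\tfrac12D'\|s\|^2-\|q\|^2+\|d\|^2/D'.
\end{aligned}
$$

Hence the solution is global and bounded, and $s,q\in L^2$. Both are uniformly continuous, as in the proof of Theorem 1. So $s\to0$ and $q\to0$, which gives both limits. ∎

## V. Case Study: Worst-Case Features

We return to the original law (3) and test the hypotheses of Theorems 1 and 2. The examples are exact solutions on an arbitrary connected network. Their features are built for the purpose and are not meant to represent typical forecasts.

In this section, $\phi_i=(1,\psi_i)$ with $\psi_i$ scalar and nonconstant, and $A_i=\operatorname{diag}(K_i,\gamma_i)$ with arbitrary positive entries. The quantities in Lemma 1 become

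$$
\chi_i=\sqrt{\gamma_i}\,\psi_i,\qquad b_i=\frac{\hat a_{i2}-a_{i2}}{\sqrt{\gamma_i}},\qquad c_i=K_i\theta_i-(\hat a_{i1}-a_{i1}-p_i^*).
$$

**Theorem 4.** *Let Assumption 1 hold.*

*(a) Let $P(\theta^*)=p^*$ and $\varepsilon>0$. If $G\ne0$, there are $\varepsilon$-Lipschitz features with $|\psi_i|\le\varepsilon$, and a solution with $d=0$ starting within $\varepsilon$ of the equilibrium $(\theta^*,0,a)$, such that*

$$
\sup_t\|\theta(t)-\theta^*\|\le\varepsilon,\qquad \limsup_{t\to\infty}\|\omega(t)\|=\infty.
$$

*If $G=0$, the same holds for some error with $\sup_t\|d(t)\|\le\varepsilon$.*

*(b) Let $G=\kappa G^0$ with $G^0\ne0$ and $0<\kappa\le1$. There are constants $\beta,\mu,C_0$, depending only on $B,G^0,M$, with the following property. Whenever $T\ge1$ and $\kappa T\ge C_0\ell$, there are $T$-periodic features satisfying Assumption 2 with $(\beta,\mu,T)$ for which the closed loop with $d=0$ has a $T$-periodic solution with $\omega\not\equiv0$.*

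Thus, in a lossy network, no neighborhood of the equilibrium guarantees restoration for all bounded features. Also, Assumption 2 cannot be deleted from Theorem 2(a). The error-driven statement in part (a) is an instance of the known bursting phenomenon of adaptive systems [17]. The loss-driven statement needs no prediction error.

**Corollary 1 (Order of the required damping).** *In the setting of Theorem 4(b), let $g_i(v)=\ell v$ and $d=0$, and fix the $\gamma_i$ and $T\ge1$. Call $\ell$ sufficient if some choice of the $K_i$ restores the frequency from every initial state, for all features $(1,\psi_i)$ satisfying Assumption 2 with $(\beta,\mu,T)$. The infimum $\ell_{\rm crit}$ of the sufficient values satisfies*

$$
\frac{\kappa T}{C_0}\le\ell_{\rm crit}\le\frac{9\beta^2\Lambda_{G^0}}\mu\,\kappa T.
$$

*Proof.* Theorem 4(b) holds for all $K_i$ and gives the lower bound. Condition (6), with $\underline D=\ell$, gives the upper bound. ∎

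### A. Drawing energy from a lossy line

To prove Theorem 4, we prescribe the angles and then solve for the features.

**Lemma 4 (Realizing a path).** *Given $c$, a smooth path $\theta(t)$ and a continuous error $d(t)$, put*

$$
f_i:=d_i-M_i\ddot\theta_i-g_i(\dot\theta_i)-F_i(\theta).
$$

*Let $b_i(0)>0$, and suppose that the expression under the following root is always positive:*

$$
b_i(t):=\Big(b_i(0)^2+2\int_0^tf_i\dot\theta_i\Big)^{1/2}.
$$

*Then $(\theta,\dot\theta,b)$ solves (4) with $\chi_i:=f_i/b_i$. Wherever $f_i$ is differentiable,*

$$
\dot\chi_i=(\dot f_i-\chi_i^2\dot\theta_i)/b_i.\tag{13}
$$

*Proof.* We have $\chi_ib_i=f_i$ and $\dot b_i=f_i\dot\theta_i/b_i=\chi_i\dot\theta_i$, which is (4). The quotient rule gives (13). ∎

The next lemma finds a slow loop that changes every $b_i^2$ by the same prescribed amount.

**Lemma 5 (Loops with prescribed work).** *Let Assumption 1 hold, and let $G\ne0$, $\theta^\circ\in\mathbb R^n$ and $0<\rho\le1/2$. There are smooth $1$-periodic curves $\Theta^\lambda$, affine in $\lambda\in[-1,1]^n$, and a constant $C_W$, all depending only on $B,G,\theta^\circ,\rho$, with these properties.*

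1. *Each curve has length at most $13n\rho$ per period. It rests at $\theta^\circ$ near integer times, and for each $i$ it rests at $\theta^\circ+\rho e_i$ on some interval.*
2. *If $T\ge C_W\ell$ and $0\le h\le\ell/T$, then for some $\lambda$ the path $\theta(t)=\Theta^\lambda(t/T)$, with $d=0$, satisfies $\int_0^Tf_i\dot\theta_i=h$ for every $i$.*

*If $\theta^\circ=0$ and $G=\kappa G^0$ with $0<\kappa\le1$, the curves can be chosen independently of $\kappa$, and $C_W=C_0/\kappa$ with $C_0\ge1$ independent of $\kappa$.*

*Proof.* Define the work of a closed curve as the vector with entries $\oint P_i\,d\theta_i$. For a line $\{i,j\}$, a center $x\in\mathbb R^n$ and a scalar $\lambda\in[-1,1]$, consider the ellipse

$$
\tau\mapsto x+\rho\cos\tau\,e_i+\lambda\rho\sin\tau\,e_j.
$$

We have

$$
-\partial_jP_i=B_{ij}\cos\theta_{ij}+G_{ij}\sin\theta_{ij},\qquad \partial_iP_j=-B_{ij}\cos\theta_{ij}+G_{ij}\sin\theta_{ij}.
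$$

By Green's theorem and central symmetry, the work of the ellipse is

$$
J(\lambda)\big[B_{ij}\cos x_{ij}\,(e_i-e_j)+G_{ij}\sin x_{ij}\,(e_i+e_j)\big],\tag{14}
$$

where

$$
J(\lambda):=\lambda\rho^2\iint_{u^2+v^2\le1}\cos(\rho u-\lambda\rho v)\,du\,dv.
$$

The function $J$ is continuous and odd. For $\lambda>0$, it is the integral of a fixed positive function over an ellipse that grows with $\lambda$. Hence $J$ is a homeomorphism from $[-1,1]$ onto $[-J(1),J(1)]$.

Number the buses so that $G_{12}>0$, and take a spanning tree containing $\{1,2\}$. For each tree line $\{i,j\}$, choose a center $x=\theta^\circ+o\,e_i$, with $|o|\le\rho$, at which entries $i$ and $j$ of the bracket in (14) are both nonzero. This excludes only finitely many $o$. For $\{1,2\}$, choose also a second center with a different offset $o'\in[-\rho,\rho]$. Let $W$ have these $n$ brackets as its columns.

In the basis $e_1-e_2,\ e_1+e_2$, the two columns for $\{1,2\}$ have determinant $B_{12}G_{12}\sin(o'-o)\ne0$. So the range of $W$ contains $e_1$ and $e_2$. Moving outward along the tree shows that it contains every $e_i$. Thus $W$ is invertible.

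Construct $\Theta^\lambda$ as follows. For $k=1,\dots,n$, go straight from $\theta^\circ$ to the starting point of ellipse $k$, traverse it with parameter $\lambda_k$, and return along the same segment. Then go to each $\theta^\circ+\rho e_i$ and back. Parametrize each piece by a smooth monotone time change that is independent of $\lambda$ and constant near both ends. The length is at most $n(6+2\pi)\rho$, so property 1 holds.

Retraced segments do no work. The total work is therefore $W\mathcal J(\lambda)$, where $\mathcal J$ applies $J$ to each entry.

For $\theta(t)=\Theta^\lambda(t/T)$, the terms $M_i\ddot\theta_i\dot\theta_i$ and $(K_i\theta_i-c_i)\dot\theta_i$ integrate to zero over a period. Hence

$$
\int_0^Tf_i\dot\theta_i=-[W\mathcal J(\lambda)]_i-\Delta_i(\lambda),\qquad \Delta_i(\lambda):=\int_0^Tg_i(\dot\theta_i)\dot\theta_i.
$$

The map $\Delta$ is continuous, and $\|\Delta\|\le C\ell/T$. Let $\mathbf 1$ be the vector of ones. If $T\ge C\ell\|W^{-1}\|$ with $C$ large enough, the continuous map

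$$
v\mapsto-W^{-1}\big(\Delta(\mathcal J^{-1}(v))+h\mathbf 1\big)
$$

sends the cube $[-J(1),J(1)]^n$ into itself. Brouwer's theorem gives a fixed point, which proves property 2.

If $\theta^\circ=0$ and $G=\kappa G^0$, take every $o=0$ and $o'=\rho$. The curves are then independent of $\kappa$. The entries of $W$ are bounded for $\kappa\le1$, and $\det W$ is a fixed nonzero multiple of $\kappa$. Cramer's rule gives $\|W^{-1}\|\le C/\kappa$. ∎

### B. Unbounded frequency deviations

*Proof of Theorem 4(a).* Take $\theta(0)=\theta^*$ and $\hat a_{i1}(0)=a_{i1}$, so that $F(\theta^*)=0$. The $\gamma_i$ are fixed. It therefore suffices, for arbitrarily small $\varepsilon$, to construct a solution with $b_i(0)=\varepsilon$ and $|\chi_i|,|\dot\chi_i|\le\varepsilon$. We alternate two kinds of motion.

*Slow periods.* Suppose $G\ne0$, and apply Lemma 5 with $\theta^\circ=\theta^*$ and $h=\ell/T$. Put $L_0:=K_{\max}+\Lambda$. On the loop, $\|F\|\le13nL_0\rho$. For fixed $\rho$ and large $T$, it follows that $|f_i|\le14nL_0\rho$. Every partial integral of $f_i\dot\theta_i$ within one period is then at most $182n^2L_0\rho^2$ in absolute value.

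First fix $\rho$ so small that

$$
13n\rho\le\varepsilon,\qquad 364n^2L_0\rho^2\le\tfrac34\varepsilon^2,\qquad 28nL_0\rho\le\varepsilon^2.
$$

A period that starts with $b_i\ge\varepsilon$ then has $b_i\ge\varepsilon/2$ and $|\chi_i|\le\varepsilon$ throughout. Both $\dot f_i$ and $\dot\theta_i$ are $O(1/T)$, uniformly in $\lambda$. By (13), we can fix $T$ so large that also $|\dot\chi_i|\le\varepsilon$. Each slow period increases every $b_i^2$ by $2\ell/T$.

*Fast periods.* In the $k$th fast period, traverse the same loop once in time $1/k$. The peak of $\|\omega\|$ is a fixed positive multiple of $k$. During this period, $f_i$, $\dot f_i$, $\dot\theta_i$ and the partial integrals of $f_i\dot\theta_i$ have bounds that depend on $k$ but not on $b$. So if all $b_i$ are large enough at its start, then $b_i\ge\varepsilon$ and $|\chi_i|,|\dot\chi_i|\le\varepsilon$ throughout.

Precede each fast period by enough slow periods to reach the required size of $b$. Near every junction, $\theta=\theta^*$ and $\chi=0$. The resulting path is smooth, and each $\chi_i$ is $\varepsilon$-Lipschitz. Each $\chi_i$ is also nonconstant, since it vanishes at the junctions and $b_i$ changes. Lemma 4 gives the required solution.

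If $G=0$, use the loop consisting only of the $n$ excursions to $\theta^*+\rho e_i$, which does no work. Set $d_i=2g_i(\dot\theta_i)$ in slow periods and $d_i=0$ in fast periods. Then $d$ and $\dot d$ are $O(1/T)$, and each slow period increases $b_i^2$ by $2\int_0^Tg_i(\dot\theta_i)\dot\theta_i>0$. The rest of the argument is unchanged. ∎

**Remark 2.** Lemma 4 also shows why Theorem 1 needs bounded features. Let Assumption 1 hold, $G=0$, $d=0$ and $F(\theta^*)=0$. For a nonzero smooth function $\zeta$ supported in $(0,1)$, take

$$
\theta(t)=\theta^*+\rho\,e_1\sum_{k\ge1}2^{-k}\zeta\big(2^k(t-k)\big).
$$

The inertial, damping and potential contributions to $\int_0^tf_i\dot\theta_i$ are each $O(\rho^2)$, uniformly in $t$. For any $b_i(0)>0$ and small $\rho$, the path is therefore realized by continuous features. Yet $\omega_1$ does not tend to zero.

### C. Sustained oscillations

*Proof of Theorem 4(b).* Take $\theta(0)=0$ and $\hat a_{i1}(0)=a_{i1}+p_i^*$, so that $c=0$. Apply Lemma 5 with $\theta^\circ=0$, $\rho=1/2$ and $h=0$. All constants below depend only on $B,G^0,M$. In the time variable $\tau=t/T$, and writing $\Theta=\Theta^\lambda$,

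$$
f_i=-M_i\Theta_i''/T^2-g_i(\Theta_i'/T)-K_i\Theta_i-P_i(\Theta).
$$

Since $T\ge1$ and $\ell/T\le1$, both $|f_i|$ and its Lipschitz constant in $\tau$ are at most $C(1+K_i)$. The function $\int_0^tf_i\dot\theta_i$ is $T$-periodic and is also bounded by $C(1+K_i)$.

Choose $b_i(0)=C'(1+K_i)$ with $C'$ so large that $b_i(0)/2\le b_i\le2b_i(0)$. Lemma 4 gives $T$-periodic features and a $T$-periodic solution with $\omega\not\equiv0$.

It remains to verify Assumption 2. By (13), $\chi_i$ is bounded and Lipschitz in $\tau$, with uniform constants. Since $T\ge1$, the same holds in $t$. This gives $\beta$.

When the loop rests at $0$, we have $\chi_i=0$. When it rests at $\rho e_i$,

$$
|\chi_i|\ge\frac{K_i\rho+\sin\rho\sum_jB_{ij}}{2C'(1+K_i)}\ge\frac1C.
$$

Together with the Lipschitz bound in $\tau$, this gives a uniform positive lower bound on the variance of $\chi_i$ over a period. The period average of $\xi_i\xi_i^\top$ is a $2\times2$ matrix whose determinant is this variance and whose trace is at most $\beta^2$. Its least eigenvalue is thus at least a uniform $\mu>0$. ∎

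## VI. Conclusion

In lossless networks with bounded features, the adaptive controller of [1] restores the frequency from every initial state. With a Lipschitz base controller and Lipschitz, persistently varying features, it also tolerates bounded prediction errors and converges exponentially from almost every initial state. Line losses impose a damping requirement, whose worst-case order we determined for uniform linear damping and two features per bus. The modified law (12) removes this requirement for square-integrable errors.

We have not established robustness of (12) to persistent errors. Actuator limits, voltage dynamics and biased frequency measurements are also outside our analysis. The last of these already affects pure integral control [4].
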